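# Surplus Cost in BSP Scheduling: An n/log n Approximation Threshold under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Any schedule of an $n$-node computational DAG on $P$ processors costs at least $n/P$. Its *surplus cost* is the amount by which it exceeds this bound. Papp, Böhnlein and Yzelman recently studied this measure in the Bulk Synchronous Parallel (BSP) model. Assuming the Exponential Time Hypothesis, they ruled out an approximation factor of $n^{1/(\log\log n)^{\delta}}$ for some $\delta>0$.

We determine how far this result can be improved, for unweighted DAGs and any fixed BSP parameters $P\ge2$, $g>0$, $L\ge0$. The optimal surplus cost is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$, even on DAGs of bounded degree. Assuming randomized Gap-ETH, no polynomial-time algorithm achieves a factor of $o(n/\log n)$. This lower bound is optimal: we give a randomized polynomial-time $O(n/\log n)$-approximation. All of these results hold both with and without replication.

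## 1 Introduction

A parallel execution of a computation has two competing aims: keeping all processors busy, and moving little data between them. DAG scheduling in the BSP model [1] combines both in one cost function. If *replication* is allowed, a schedule may also compute a node on several processors instead of communicating its value.

For a constant number $P$ of processors, the total cost is a coarse measure of quality. The optimum is at least $n/P$, and a sequential schedule is already within a factor of about $P$. Papp, Böhnlein and Yzelman [2] therefore proposed to study the *surplus cost* of a BSP schedule, which is its cost minus $n/P$. What remains is the part a scheduler can influence: idle time, communication, synchronization and replicated work.

For $P=2$, they showed under the Exponential Time Hypothesis (ETH) that the surplus cost cannot be approximated within $n^{1/(\log\log n)^{\delta}}$ for some $\delta>0$. This factor is $n^{o(1)}$, whereas the straightforward upper bound is $O(n)$. Where between these does the truth lie? Their bound is also the same with and without replication. Could a sharper analysis separate the two problems?

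Our goal is to answer both questions, for unweighted DAGs and fixed $P\ge2$, $g>0$, $L\ge0$. We first observe that replication changes the optimal surplus cost by at most a constant factor. We then show that a factor of $n^{1-\delta}$ is NP-hard to achieve, and that $o(n/\log n)$ is impossible in polynomial time under randomized Gap-ETH.

Our main technical contribution is to show that the last bound cannot be raised. We give a randomized $O(n/\alpha)$-approximation that runs in time $2^{O(\alpha)}\mathrm{poly}(n)$, which is polynomial for $\alpha=O(\log n)$.

## 2 Related Work

Surplus cost was introduced for multiprocessor red-blue pebbling [3]. There, memory limits make it NP-hard to approximate within any finite factor. The BSP case is different, since a surplus of zero can be recognized in polynomial time. To our knowledge, the result in [2, Section 4.2] is the only earlier bound for BSP. It is proved by a reduction from the smallest $k$-edge subgraph problem.

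The total BSP cost is APX-hard already for $P=2$ [4]. This statement does not by itself give a superconstant factor for the surplus. With free communication, two-processor scheduling is solvable in polynomial time [5], so our lower bounds need some communication cost.

Other works study the total makespan when the number of machines is part of the input. They give polylogarithmic approximations under communication delays [6, 7], bounds on the advantage of duplication [7], and superconstant hardness when each job has a prescribed machine [8].

We use several known ideas.

- Our reduction encodes truth values by processors, as in [4], and enforces consistency with expanders, as in [9].
- Guessing the sides of a few representative nodes and completing the guess by a minimum cut follows Feige and Mahdian [10].
- Rounding a vertex of an assignment polytope follows [11].
- Describing an assignment by dual prices on a sample is familiar from online allocation [12].
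- Lemma B.4 is a variant of the classical fact that an acyclic orientation is determined by its in-degrees.

## 3 Background & problem definitions

### 3.1 Preliminaries

The input is a DAG $G=(V,E)$ on $n$ nodes, with all compute and communication weights equal to $1$. The *tail* of an edge $(u,v)$ is $u$. A node is not its own ancestor or descendant. We write $[P]=\{1,\dots,P\}$.

The parameters $P\ge2$, $g>0$ and $L\ge0$ are fixed, and hidden constants may depend on them. A randomized algorithm must meet its guarantee with probability at least $2/3$.

For a constant $\gamma>0$, *Gap-3SAT* asks to distinguish satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\gamma m$ clauses. We use three levels of hardness, each for a suitable $\gamma$.

- By the PCP theorem, Gap-3SAT is NP-hard (see [13]).
- Under ETH, there is a constant $c$ such that Gap-3SAT has no deterministic algorithm with running time $2^{O(m/\log^c m)}$. This follows from the sparsification lemma [14] and Dinur's PCP of quasi-linear size [13].
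- *Randomized Gap-ETH* [15, 16] is the hypothesis that, for some $c_0>0$, Gap-3SAT has no randomized algorithm with running time $O(2^{c_0m})$.

### 3.2 DAG scheduling

We use the model of [2]. A schedule consists of supersteps $s=1,\dots,S$. In superstep $s$, each processor $p$ first computes a set of nodes $V_{p,s}$, and then sends values to other processors.

A value is *present* on $p$ if $p$ has computed it in this or an earlier superstep, or has received it in an earlier superstep. A processor may only compute nodes whose parents are present, and may only send values that are present.

*Without replication*, every node is computed exactly once. *With replication*, every node is computed at least once.

Let $h_s$ be the largest number of values that one processor sends or receives in superstep $s$, counting each destination separately. The surplus cost of the schedule is
$$\sum_{s=1}^{S}\Big(\max_{p}|V_{p,s}|+g\,h_s+L\Big)-\frac nP .$$
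We denote its minimum by $\mathrm{OPT}$ without replication, and by $\mathrm{OPT}_{\rm rep}$ with replication.

## 4 Theoretical results

This section states the results and outlines the main ideas. Complete proofs are in Appendices A and B.

### 4.1 The impact of replication

We first replace BSP schedules by a simpler object.

**Definition 4.1.** A *placement* gives each node $v$ a processor $\pi(v)$ and a time slot $t(v)\in\{1,2,\dots\}$. No two nodes may share both, and every edge $(u,v)$ must satisfy $t(u)<t(v)$. A node is *cut* if it has a child on another processor. The *makespan* is $T=\max_v t(v)$, and the *overhead* is
$$\Phi=T-\frac nP+(\text{number of cut nodes}).$$

**Lemma 4.2.** *Let $c_1=(P+1)/\min(1,g)$ and $c_2=\max(1,(P-1)g+L)$.*

*(a) A BSP schedule with replication and surplus cost $x$ yields a placement of overhead at most $c_1x$.*

*(b) A placement of overhead $\Phi$ yields, in polynomial time, a BSP schedule without replication of surplus cost at most $c_2\Phi+L$.*

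Since $\mathrm{OPT}_{\rm rep}\ge L$, we obtain the following.

**Corollary 4.3.** *Every DAG satisfies $\mathrm{OPT}_{\rm rep}\le\mathrm{OPT}\le(c_1c_2+1)\,\mathrm{OPT}_{\rm rep}$.*

This explains why the bound in [2] does not distinguish the two problems. For fixed parameters, their optima are equally hard to approximate, up to a constant factor.

### 4.2 Inapproximability

**Theorem 4.4.** *Fix $P\ge2$, $g>0$ and $L\ge0$. The following hold for the optimal surplus cost, with or without replication, already on DAGs of bounded in- and out-degree.*

*(a) For every $\delta>0$, it is NP-hard to approximate within $n^{1-\delta}$.*

*(b) Under ETH, there is a constant $c'$ such that no deterministic polynomial-time algorithm approximates it within $n/(\log n\,(\log\log n)^{c'})$.*

*(c) Under randomized Gap-ETH, no randomized polynomial-time algorithm approximates it within $o(n/\log n)$.*

*Proof sketch.* We turn a formula with $m$ clauses into a sequence of $6m$ segments, each consisting of $2P$ long paths. Expanders make it expensive to split the paths of one literal between processors.

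A satisfying assignment balances every segment perfectly, and only the ends of the paths are communicated. The surplus is then $O(m)$, however long the paths are. If the formula is far from satisfiable, then either many segments are unbalanced or many expander edges are cut, and the surplus is $\Omega(n)$. The three parts use different path lengths. ∎

### 4.3 A matching algorithm

**Theorem 4.5.** *Fix $P\ge2$, $g>0$ and $L\ge0$. Given a DAG and an integer $1\le\alpha\le n$, a randomized algorithm finds in time $2^{O(\alpha)}\mathrm{poly}(n)$ a schedule without replication of surplus cost $O(n/\alpha)\cdot\mathrm{OPT}_{\rm rep}$.*

Hence, for every constant $c>0$, a factor of $c\,n/\log n$ is achievable in randomized polynomial time for large $n$. This matches Theorem 4.4(c).

*Proof sketch.* Suppose the optimal overhead is about $k$. If $k>\alpha$, a sequential schedule is good enough. Otherwise we can afford an error of $O(kn/\alpha)$.

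By guessing $O(\alpha)$ bits, we find a set $X$ of $O(k)$ nodes that may be communicated. We also find nearly correct processors for all nodes outside some small components. Once the order of $X$ in time is known, a linear program assigns the small components and distributes the work.

The difficulty is finding this order, as there can be $2^{\Theta(k\log k)}$ candidates. Let $q\approx\alpha/k$. We show that on a sample of $k\cdot\mathrm{poly}(q)$ nodes, all orders together induce only $q^{O(k)}$ patterns of rounded dual prices. The sample therefore represents every order accurately. These patterns also give a short list of candidate assignments, and for each of them a shortest-path computation finds the best order. ∎

Trying all orders instead gives a deterministic polynomial-time $O(n\log\log n/\log n)$-approximation.

The two theorems also locate a threshold for the total cost of DAGs that can be parallelized almost perfectly.

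**Corollary 4.6.** *For all constants $K,\eta>0$, a randomized polynomial-time algorithm finds a schedule of cost at most $(1+\eta)n/P$ on every sufficiently large DAG with $\mathrm{OPT}_{\rm rep}\le K\log n$. Under randomized Gap-ETH, there is an $\eta>0$ for which this is impossible if $K\log n$ is replaced by any function in $\omega(\log n)$.*

## 5 Conclusion

For unweighted DAGs and fixed $P\ge2$, $g>0$, $L\ge0$, the best randomized polynomial-time approximation factor for the surplus cost is of order $n/\log n$, assuming randomized Gap-ETH. Replication does not move this threshold.

Two questions remain open. We do not know whether the factor $\log\log n$ can be removed from the deterministic algorithm. Also, our hard instances are deep, whereas those of [2] have only two layers. Our results do not determine the approximability of such shallow DAGs.

## A Placements and lower bounds

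### A.1 Proof of Lemma 4.2

(a) Let $W=\sum_s\max_p|V_{p,s}|$ and $H=\sum_sh_s$. Then $W\ge n/P$ and $x\ge(W-n/P)+gH$.

Lay out the computation phases consecutively in $W$ slots, with each processor following a topological order within each phase. Keep one earliest copy of every node. Every copy of a node comes strictly after some copy of each parent, so this is a placement with $T\le W$.

A cut node was present on two processors, so it was either computed more than once or sent. There are at most $PW-n$ additional copies and at most $PH$ sends. Hence
$$\Phi\le(P+1)(W-n/P)+PH\le c_1x .$$

(b) End a superstep after every slot that contains a cut node, and after slot $T$. Send each cut node to all other processors at the end of its superstep. Its children lie in later slots, so the schedule is valid.

With $r$ cut nodes, the compute cost is at most $T$, we have $\sum_sh_s\le(P-1)r$, and there are at most $r+1$ supersteps. The surplus cost is thus at most $c_2\Phi+L$. ∎

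### A.2 Proof of Theorem 4.4

**Lemma A.1.** *For every $\gamma>0$ there are constants $c_3,c_4>0$ with the following property. Given a 3-CNF formula with $m$ clauses and an integer $M\ge1$, we can construct in time $\mathrm{poly}(mM)$ a DAG of bounded degree on $n=12PMm$ nodes such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}\le c_3m$;*
- *if every assignment violates at least $\gamma m$ clauses, then $\mathrm{OPT}_{\rm rep}\ge c_4n$.*

*Proof.* **From clauses to triples.** We begin with a standard reduction to not-all-equal constraints. The *elements* are the literals, one element $z$, and two new elements $w,\bar w$ for each clause. The clause $\ell_1\vee\ell_2\vee\ell_3$ gives six triples, in which repetitions are allowed:
$$(\ell_1,\ell_2,w),\quad(\bar w,\ell_3,z),\quad(w,w,\bar w),\quad(\ell_i,\ell_i,\bar\ell_i)\ \text{ for }i=1,2,3 .$$
A coloring of the elements by $1$ and $2$ *splits* a triple if both colors occur in it.

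Given a satisfying assignment, color the true literals $1$, and color the false literals and $z$ with $2$. Color $(w,\bar w)$ by $(2,1)$ if $\ell_1$ or $\ell_2$ is true, and by $(1,2)$ otherwise. This splits every triple.

Conversely, given a coloring, call a variable true if its color differs from that of $z$. If the six triples of a clause are all split, then that clause is satisfied. In the second case of the lemma, every coloring therefore leaves at least $\gamma m$ triples unsplit.

**The DAG.** A *block* is a directed path on $M$ nodes. Add $P-2$ *dummy* elements. Each of the $6m$ triples gets a *segment* of $2P$ blocks:

- one block for each of the three entries of the triple;
- two blocks for each dummy;
- one *free* block.

Order the segments arbitrarily. Add an edge from the last node of every block to the first node of every block of the next segment. Fix a topological order of this DAG.

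For an element $e$, possibly a dummy, let $U_e$ be the union of its blocks. Add an expander on $U_e$, and orient its edges by the fixed topological order. By an expander we mean a graph of maximum degree at most $d$ in which every set $R$ of at most half the nodes has at least $\kappa|R|$ leaving edges. For absolute constants $d,\kappa>0$, such graphs can be built in polynomial time for every size [13]. All in- and out-degrees are at most $2P+d$.

**The satisfiable case.** Take a coloring that splits every triple. Put each original element on the processor given by its color, and put the dummies on processors $3,\dots,P$. In each segment, put the free block on the processor that has only one block.

Every processor now has $2M$ nodes in every segment, and no edge within a segment joins two processors. Executing the segments in turn gives $T=n/P$. Only the last nodes of blocks can be cut, so $\Phi\le12Pm$. Lemma 4.2(b) gives $\mathrm{OPT}=O(m)$.

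**The unsatisfiable case.** Consider any placement. The *home* of an element $e$ is a processor holding the largest part of $U_e$. Nodes of $U_e$ on other processors are *stray*. Let $s$ be the total number of stray nodes.

Each part of $U_e$ outside the home has at most half the nodes of $U_e$. Hence at least $\kappa s/2$ expander edges join different processors, and at least $\kappa s/(2d)$ nodes are cut.

Call a segment *overloaded* if three of its non-free blocks belong to elements with the same home. We claim that at least $\gamma m$ segments are overloaded.

If two dummies share a home, every segment is overloaded. Otherwise, exactly two processors are not the home of a dummy. Use these two as colors: color each original element by its home if this is one of them, and arbitrarily otherwise. In an unsplit triple, either all three entries have the same home, or some entry shares its home with a dummy. In both cases the segment is overloaded, which proves the claim.

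Every node of a segment is an ancestor of every node of the next one, so the segments occupy disjoint time intervals. Each takes at least $2M$ slots. An overloaded segment with $s'$ stray nodes takes at least $3M-s'$ slots. Thus $T-n/P\ge\gamma mM-s$, and
$$\Phi\ge\max\Big(\gamma mM-s,\ \frac{\kappa s}{2d}\Big)=\Omega(mM)=\Omega(n).$$
Lemma 4.2(a) completes the proof. ∎

By Lemma A.1, an approximation factor of $o(n/m)$ on these DAGs decides Gap-3SAT for large $m$, with or without replication. It remains to choose $M$.

(a) Take $M=m^{\lceil1/\delta\rceil}$. The reduction is polynomial, and $n^\delta\ge m^{1+\delta}$. Hence $n^{1-\delta}=o(n/m)$.

(b) Take $M=\lceil2^{m/\log^cm}\rceil$, with $c$ as in Section 3.1. Polynomial time in $n$ is then $2^{O(m/\log^cm)}$, and $m=O(\log n\,(\log\log n)^c)$. So $c'=c+1$ suffices.

(c) Suppose that the reduction and the algorithm together run in time $O(n^a)$. Take $M=\lceil2^{c_0m/(2a)}\rceil$. The running time is $2^{c_0m/2}\mathrm{poly}(m)$. Since $\log n=\Theta(m)$, a factor of $o(n/\log n)$ is $o(n/m)$, which contradicts randomized Gap-ETH. ∎

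## B The approximation algorithm

### B.1 Proof of Theorem 4.5 and Corollary 4.6

Let $\beta=n/\alpha\ge1$. Fix a placement $(\pi^*,t^*)$ of minimum overhead $\Phi^*$. Let $T^*$ be its makespan and $X^*$ its set of cut nodes. Sections B.2–B.5 prove the following.

**Lemma B.1.** *Given an integer $1\le k\le\alpha$, a randomized algorithm computes a placement in time $2^{O(\alpha)}\mathrm{poly}(n)$. If $\Phi^*\le k$, then with probability at least $2/3$ its overhead is $O(k\beta)$.*

We have $\Phi^*=0$ exactly when the weakly connected components of $G$ can be divided into $P$ groups of $n/P$ nodes each. Dynamic programming over the $n^{O(P)}$ load vectors finds such a division if one exists.

Otherwise $\Phi^*\ge1/P$, so $\lceil\Phi^*\rceil=O(\Phi^*)$. Apply Lemma B.1 for all $k\le\alpha$, also consider a sequential placement, and keep the best result. If $\Phi^*\le\alpha$, then $k=\lceil\Phi^*\rceil$ gives overhead $O(\beta\Phi^*)$. If $\Phi^*>\alpha$, the sequential placement has overhead at most $n<\beta\Phi^*$.

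By Lemma 4.2, we obtain a schedule of surplus cost $O(\beta\Phi^*)+L=O(\beta)\cdot\mathrm{OPT}_{\rm rep}$. This proves Theorem 4.5.

For the first part of Corollary 4.6, take $\alpha=\lceil K'\log n\rceil$ with a sufficiently large constant $K'$. For the second part, take $\eta<c_4P$ and the DAGs from the proof of Theorem 4.4(c). Their optimal surplus cost is either $O(\log n)$ or at least $c_4n$. ∎

From now on we assume $\Phi^*\le k\le\alpha$. In particular, $|X^*|\le k$ and $T^*\le n/P+k$. If this assumption fails and the steps below produce no placement, the algorithm returns a sequential one.

### B.2 Locating the communication

A *frame* consists of:

- a set $X$ of at most $(3P+1)k$ nodes;
- a partition of $V$ into *units* of at most $\beta$ nodes;
- a nonempty set $\Pi_C\subseteq[P]$ for each unit $C$.

An assignment of nodes to processors is *admissible* if it puts each unit $C$ entirely on one processor of $\Pi_C$. We require of a frame that every admissible assignment has all its cut nodes in $X$. A frame is *good* if some admissible assignment differs from $\pi^*$ on at most $(5P+1)k\beta$ nodes.

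**Lemma B.2.** *In time $2^{O(\alpha)}\mathrm{poly}(n)$, we can compute a list of frames that contains a good one.*

*Proof.* We describe a procedure that asks questions about $X^*$ and $\pi^*$. The algorithm tries all possible answers.

For $Y\subseteq V$, let $G_Y$ be the undirected graph on $V$ formed by the edges whose tail is not in $Y$. A component of $G_Y$ is *large* if it has more than $\beta$ nodes, and *small* otherwise.

**Hubs and pieces.** Given $Y$, take a rooted spanning forest of $G_Y$. While some node has more than $\beta$ nodes in its remaining subtree, declare a deepest such node a *hub* and remove its subtree. This gives at most $\alpha$ hubs.

Deleting just the hubs from the original forest leaves connected *pieces* of at most $\beta$ nodes. Each piece in a large component is adjacent to a hub, and we attach it to one such hub. The *weight* of a hub is the total size of the pieces attached to it.

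**Choosing $Y$.** Start with $Y=\emptyset$ and proceed in rounds. In each round, compute the hubs, and list those outside $Y$ by non-increasing weight $w_1\ge w_2\ge\dots\ge w_\ell$. Ask in this order whether they belong to $X^*$. Let $e_j$ be the number of positive answers among the first $j$.

As soon as $e_j\ge jk/\alpha$, add these $e_j$ hubs to $Y$ and start a new round. If this never happens, the round is the final one.

A non-final round asks at most $\alpha/k$ questions per node added to $Y$. Since $Y\subseteq X^*$, these rounds ask at most $\alpha$ questions in total. The final round asks at most $\alpha$ more. In the final round, with $w_{\ell+1}=0$, the hubs in $X^*\setminus Y$ have total weight
$$\sum_je_j(w_j-w_{j+1})\le\frac k\alpha\sum_jj\,(w_j-w_{j+1})=\frac k\alpha\sum_jw_j\le k\beta .$$

**Predicting processors.** Ask for $\pi^*$ on all hubs of the final round. Predict that each attached piece lies on the processor of its hub.

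An edge of $G_Y$ can join two processors under $\pi^*$ only if its tail is in $X^*\setminus Y$. The prediction for a piece is therefore correct unless its hub or one of its nodes is in $X^*\setminus Y$. Each of these two cases affects at most $k\beta$ nodes in total.

Let $V'$ be the union of the large components. Let $\hat V_p$ and $V_p^*$ be the nodes of $V'$ that lie on $p$ according to the prediction and to $\pi^*$, respectively. We have shown that $|\hat V_p\triangle V_p^*|\le2k\beta$.

**Repairing the prediction.** The prediction may have many cut nodes. For $R\subseteq V'$, let $\partial R$ be the set of tails of the edges of $G_Y$ with exactly one endpoint in $R$. For each $p$, compute a set $R_p\subseteq V'$ minimizing
$$\beta\,|\partial R_p|+|R_p\triangle\hat V_p| .$$

This is a minimum source–sink cut in a hypergraph, so it takes polynomial time [17]. Each $u\in V'\setminus Y$ forms a hyperedge of capacity $\beta$ together with its children. Each node has a unit edge to the source if it is in $\hat V_p$, and to the sink otherwise.

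Since $\partial V_p^*\subseteq X^*$, the minimum is at most $3k\beta$. Hence $|\partial R_p|\le3k$ and $|R_p\triangle V_p^*|\le5k\beta$.

**The frame.** Let $X=Y\cup\bigcup_p\partial R_p$. Each small component is a unit with $\Pi_C=[P]$. Each $v\in V'$ is a unit by itself. Its only allowed processor is the smallest $p$ with $v\in R_p$, or processor $1$ if there is no such $p$.

Consider an edge with tail outside $X$. Either it lies within a small component, or its endpoints belong to the same sets $R_p$. Admissible assignments thus have all their cut nodes in $X$. This holds whatever the answers were.

With correct answers, a node of $V'$ gets a processor different from $\pi^*$ only if it lies in some $R_p\triangle V_p^*$. Moreover, $\pi^*$ is constant on all but at most $k$ small components. So the frame is good.

We discard runs that ask more than $2\alpha$ membership questions or end with $|X|>(3P+1)k$. At most $4^\alpha P^\alpha$ runs need to be tried. ∎

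### B.3 Scheduling for a fixed order

Fix a frame. Let $r=|X|$, and let $\bar X=X\cup\{\bot,\top\}$ for two new symbols. A *valid order* $\sigma$ is a linear order of $\bar X$ that begins with $\bot$, ends with $\top$, and puts ancestors before descendants. The $r+1$ gaps between consecutive elements are its *stages*.

For a node $v$, define two sets that do not depend on $\sigma$:

- $A_v$ consists of $\bot$ and the ancestors of $v$ in $X$;
- $B_v$ consists of $\top$, the descendants of $v$ in $X$, and $v$ itself if $v\in X$.

In a valid order, all of $A_v$ precedes all of $B_v$. Let $a(v)$ be the last element of $A_v$, and $b(v)$ the first element of $B_v$. The *window* $W_\sigma(v)$ is the nonempty set of stages between $a(v)$ and $b(v)$.

For nonnegative weights $y=(y_{C,p})$, let
$$F_\sigma(y)=\min_z\ \sum_i\max_p\sum_vz_{v,p,i}.$$
The minimum is over all $z\ge0$ such that $z_{v,p,i}=0$ for $i\notin W_\sigma(v)$, and $\sum_iz_{v,p,i}=y_{C,p}$ for every unit $C$, node $v\in C$ and processor $p$.

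We call $y$ a *fractional assignment* if each $y_C$ is a probability vector supported on $\Pi_C$. Let $\mathrm{val}(\sigma)$ be the minimum of $F_\sigma(y)$ over fractional assignments. It can be computed by linear programming.

We will twice use the following consequence of the integrality of flows. If unit jobs can be spread fractionally over their windows with load at most $w_i$ in stage $i$, then they can be placed integrally with load at most $\lceil w_i\rceil$.

**Lemma B.3.** *(a) A good frame has a valid order $\sigma$ with $\mathrm{val}(\sigma)\le T^*+O(k\beta)$.*

*(b) Given any frame and valid order $\sigma$, we can compute in polynomial time a placement of makespan at most $\mathrm{val}(\sigma)+O(k\beta)$ whose cut nodes all lie in $X$.*

*Proof.* (a) Sort $X$ by $t^*$, and set $t^*(\bot)=0$ and $t^*(\top)=T^*$. The stage between consecutive elements $x,x'$ corresponds to the slots in $(t^*(x),t^*(x')]$. Since $t^*(a(v))<t^*(v)\le t^*(b(v))$, this puts every node into its window. Under $\pi^*$, the maximum loads of the stages sum to at most $T^*$. Changing the processors of $O(k\beta)$ nodes makes the assignment admissible, and raises this sum by $O(k\beta)$.

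(b) Take an optimal solution $(y,z)$, and let $w_i$ be its maximum load in stage $i$. For each pair with $y_{C,p}>0$, let
$$\ell_{C,p,i}=\sum_{v\in C}z_{v,p,i}/y_{C,p},$$
so that $\sum_i\ell_{C,p,i}=|C|\le\beta$. On these pairs, consider the polytope
$$y'\ge0,\qquad\sum_py'_{C,p}=1\ \text{ for all }C,\qquad\sum_Cy'_{C,p}\,\ell_{C,p,i}\le w_i\ \text{ for all }p,i .$$
It contains $y$. At a vertex, the number of positive coordinates is at most the number of units plus $P(r+1)$. So at most $P(r+1)$ units have more than one positive coordinate.

Compute such a vertex, and assign every unit to a processor with a positive coordinate. Spread its nodes over the stages in the proportions $z_{v,p,i}/y_{C,p}$. The sum of the maximum loads is then at most $\mathrm{val}(\sigma)+P(r+1)\beta$. Flow rounding gives each node a single stage $s(v)$ in its window, and adds at most $r+1$.

It remains to restore the precedence constraints. For an edge $(u,v)$ we have $A_u\subseteq A_v$ and $B_v\subseteq B_u$. The window of $v$ thus starts and ends no earlier than that of $u$. There are two cases.

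- If $u$ and $v$ are on different processors, then $u\in X$. So $u\in B_u\cap A_v$, which forces $s(u)<s(v)$.
- If they are on the same processor and $s(u)>s(v)$, both stages lie in both windows. We swap them, which leaves all loads unchanged.

Number the nodes in a topological order. Each swap increases the integer $\sum_v\mathrm{number}(v)\,s(v)\le n^2(r+1)$, so the swaps end after polynomially many steps. Now execute the stages in turn, in topological order on each processor. Since $r=O(k)$, this placement has the claimed makespan. ∎

We also need the dual form of the program. A *price system* $\lambda$ has a probability vector $(\lambda_{p,i})_{p\in[P]}$ for each stage $i$. Write
$$\lambda_p[v]=\min_{i\in W_\sigma(v)}\lambda_{p,i},$$
which also depends on $\sigma$. The maximum load of a stage is the maximum of its price-weighted loads. Exchanging minimum and maximum by the minimax theorem gives
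$$F_\sigma(y)=\max_\lambda\sum_C\sum_py_{C,p}\sum_{v\in C}\lambda_p[v],\tag{1}$$
$$\mathrm{val}(\sigma)=\max_\lambda\sum_C\ \min_{p\in\Pi_C}\ \sum_{v\in C}\lambda_p[v].\tag{2}$$

### B.4 Counting the effects of an order

**Lemma B.4.** *Let $M_1,\dots,M_s$ be multisets over $\bar X$, and let $0\le d_j\le|M_j|$. Let $I_j$ consist of the first $d_j$ elements of $M_j$ under a common, unknown linear order. Let $\mu(x)$ be the total multiplicity of $x$ in $I_1,\dots,I_s$. Then the $I_j$ can be computed in polynomial time from the $M_j$, the $d_j$ and $\mu$.*

*Proof.* Let $M_j(x)$ be the multiplicity of $x$ in $M_j$. Its multiplicity in $I_j$ is at most $\min(d_j,M_j(x))$. If $x$ is first in the order, equality holds for all $j$. Hence some $x$ satisfies
$$\mu(x)=\sum_j\min(d_j,M_j(x)).$$
For any $x$ satisfying this equation, equality must hold for every $j$.

Find such an $x$, record its multiplicities, delete it everywhere, and reduce each $d_j$ accordingly. What remains of $I_j$ is an initial part of what remains of $M_j$, so we can repeat. ∎

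Let $q\ge2$ be an integer. We repeatedly use the bound $\binom{u}{v}\le(eu/v)^v$. It shows that there are $q^{O(k)}$ vectors of $O(k)$ nonnegative integers with sum $O(kq^6)$. Likewise, a set of $kq^5$ objects has $q^{O(k)}$ subsets of size $O(k)$.

Call $\lambda$ a *grid array* if all its entries lie in $\{0,1/q^2,\dots,1\}$. They need not sum to $1$ in each stage.

**Lemma B.5.** *Let $J$ be a collection of $kq^5$ nodes, with repetitions allowed. In time $q^{O(k)}\mathrm{poly}(n)$, we can compute:*

*(a) a list of $q^{O(k)}$ maps that includes $v\mapsto(a(v),b(v))$ on $J$ for every valid order;*

*(b) a list of $q^{O(k)}$ arrays that includes $(\lambda_p[v])_{p\in[P],\,v\in J}$ for every valid order and every grid array $\lambda$.*

*Proof.* (a) Apply Lemma B.4 to the sets $B_v$ with all $d_j=1$, trying every count vector $\mu$. The same works for the sets $A_v$, with the order reversed.

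(b) Fix the order, $\lambda$ and $p$. Form a multigraph on $\bar X$ with an edge $\{a(v),b(v)\}$ of weight $\lambda_p[v]$ for each $v\in J$. Take a spanning forest of maximum weight, with one tree per component.

Consider an edge $v$ outside the forest. The forest path from $a(v)$ to $b(v)$ must cross every stage between them. The windows of its edges therefore cover $W_\sigma(v)$, so $\lambda_p[v]$ is at least the smallest weight on the path. By maximality of the forest, it is also at most this weight.

Thus the weighted forest determines all values $\lambda_p[v]$. We enumerate a map from (a) and, for each $p$, at most $r+1$ forest edges together with their weights. This gives $q^{O(k)}$ possibilities. ∎

### B.5 Finding the order

**Lemma B.6.** *Given a frame and an integer $q\ge2$, a randomized algorithm computes a valid order $\sigma$ in time $q^{O(k)}\mathrm{poly}(n)$. With probability at least $2/3$, it satisfies $\mathrm{val}(\sigma)\le\min_{\sigma'}\mathrm{val}(\sigma')+O(n/q)$.*

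*Proof.* Let $\sigma^*$ minimize $\mathrm{val}$.

**Step 1: sampling.** To draw a *packet* $Q$, choose a unit $C$ with probability $|C|/n$, and then $q^2$ independent uniform nodes of $C$. Set $\Pi_Q=\Pi_C$.

Draw $\nu=kq^3$ independent packets. They contain $N=kq^5$ occurrences of nodes, which we call *jobs*. Each job inherits the sets $A_v$ and $B_v$ of its node. Treating packets as units, define $F'_\sigma$ and $\mathrm{val}'(\sigma)$ as in Section B.3. Formulas (1) and (2) hold for them as well.

We claim that, with probability at least $2/3$,
$$\Big|\frac{\mathrm{val}'(\sigma)}N-\frac{\mathrm{val}(\sigma)}n\Big|=O(1/q)\quad\text{for all valid orders }\sigma.\tag{3}$$
For a given order, define
$$c_{Q,p}(\lambda)=\frac1{q^2}\sum_{v\in Q}\lambda_p[v],\qquad f_{\sigma,\lambda}(Q)=\min_{p\in\Pi_Q}c_{Q,p}(\lambda)\in[0,1].$$
Conditioned on $C$, each $c_{Q,p}$ is an unbiased estimate of the average of $\lambda_p[v]$ over $C$, with standard deviation at most $1/q$. Hence
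$$\Big|\mathbb E f_{\sigma,\lambda}-\frac1n\sum_C\min_{p\in\Pi_C}\sum_{v\in C}\lambda_p[v]\Big|\le\frac Pq .\tag{4}$$

We use a standard bound, obtained from symmetrization and the maximal inequality for finite classes [18, Section 3]. Suppose a class of $[0,1]$-valued functions induces at most $K$ value vectors on any $\nu$ points. Then $\nu$ independent samples satisfy
$$\mathbb E\,\sup_f\Big|\frac1\nu\sum_Qf(Q)-\mathbb Ef\Big|\le2\sqrt{2\ln(2K)/\nu}\,.$$

For the functions $f_{\sigma,\lambda}$ with $\lambda$ a grid array, Lemma B.5(b) gives $K=q^{O(k)}$. The right side is then $O(\sqrt{\log q/q^3})=O(1/q)$. Rounding a price system down to the grid changes $f_{\sigma,\lambda}$ by at most $1/q^2$, so the bound $O(1/q)$ extends to all price systems. Markov's inequality, (4) and (2) now give (3).

**Step 2: candidate assignments.** For the order $\sigma^*$, consider
$$\Psi(y,\lambda)=\sum_Q\Big(\langle y_Q,c_Q(\lambda)\rangle+\frac1{2q}\|y_Q\|_2^2\Big),$$
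where $y$ is a fractional assignment of the packets and $\lambda$ is a price system. This function is continuous, convex in $y$ and concave in $\lambda$, and both domains are compact and convex. It therefore has a saddle point $(y^*,\lambda^*)$.

By (1), $y^*$ minimizes $F'_{\sigma^*}(y)/q^2$ plus a term between $0$ and $\nu/(2q)$. Hence
$$F'_{\sigma^*}(y^*)\le\mathrm{val}'(\sigma^*)+\frac N{2q}.$$
The point $y^*$ also minimizes $\Psi(\cdot,\lambda^*)$. Completing the square shows that $y_Q^*$ is the Euclidean projection of $-q\,c_Q(\lambda^*)$ onto the probability vectors supported on $\Pi_Q$.

The algorithm considers each array in the list of Lemma B.5(b). It computes the corresponding vectors $c_Q$, projects each $-q\,c_Q$ in this way, and rounds every coordinate up to a multiple of $1/q$. We call the result a *candidate* $\hat y$. Every candidate dominates a fractional assignment, so by (1),
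$$\mathrm{val}'(\sigma)\le F'_\sigma(\hat y)\quad\text{for every valid order }\sigma.\tag{5}$$

One array in the list comes from $\sigma^*$ and from $\lambda^*$ rounded down to the grid. Its values $c_{Q,p}$ are within $1/q^2$ of $c_{Q,p}(\lambda^*)$. Projections do not increase Euclidean distances, so its candidate satisfies $\|\hat y_Q-y_Q^*\|_1\le2P/q$ for every packet. By (1), this candidate has
$$F'_{\sigma^*}(\hat y)\le\mathrm{val}'(\sigma^*)+O(N/q).\tag{6}$$

**Step 3: the best order for a candidate.** Fix a candidate $\hat y$. For each job $v\in Q$ and each processor $p$, create $q\,\hat y_{Q,p}$ unit *tasks* on $p$, with the sets $A_v$ and $B_v$. There are at most $Pkq^6$ tasks, and we index them arbitrarily.

Let $\Lambda(\sigma)$ be the smallest sum of maximum stage loads when every task is put into one stage of its window. Flow rounding gives
$$qF'_\sigma(\hat y)\le\Lambda(\sigma)\le qF'_\sigma(\hat y)+r+1.\tag{7}$$
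We show how to minimize $\Lambda$ exactly.

Consider an order and an assignment of tasks that attain the minimum. Group the tasks by their processor and by $a(v)$. Sort each group by the position of $b(v)$, breaking ties by index. The windows within a group start at the same stage, so two tasks executed out of this order can be swapped. We may thus assume that after each stage, the set of completed tasks is an initial part of every group.

Such a set can be recovered from three pieces of data:

- the map $v\mapsto(a(v),b(v))$;
- the number of completed tasks in each of the $O(k)$ groups;
- for each $x\in\bar X$, the number of completed tasks with $b(v)=x$.

Indeed, Lemma B.4 gives the number of completed tasks in each group with each value of $b(v)$, and these are the tasks of lowest index. Using Lemma B.5(a), we can therefore compute a family $\mathcal D$ of $q^{O(k)}$ task sets that contains all these sets and $\emptyset$.

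Build a directed graph on the pairs $(Z,D)$ with $\bot\in Z\subseteq\bar X$ and $D\in\mathcal D$. For $x\notin Z$, add an arc from $(Z,D)$ to $(Z\cup\{x\},D')$ if:

- $Z$ contains every element that must precede $x$ in a valid order;
- $D\subseteq D'$, and every task in $D'\setminus D$ has $A_v\subseteq Z$;
- $D'$ contains every task with $x\in B_v$.

The length of the arc is the largest number of tasks of $D'\setminus D$ on one processor.

A path from $(\{\bot\},\emptyset)$ to $(\bar X,\text{all tasks})$ describes a valid order and an assignment of the tasks to their windows. Its length is the sum of the maximum loads. By the choice of $\mathcal D$, the optimal solution above is such a path. A shortest path thus gives an order minimizing $\Lambda$, in time $q^{O(k)}\mathrm{poly}(n)$.

**Step 4: the output.** Compute this order for every candidate, and return the one with the smallest $\mathrm{val}$. Let $\sigma$ be the order found for the candidate in (6). By (5), (7) and (6),
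$$\mathrm{val}'(\sigma)\le\frac{\Lambda(\sigma)}q\le\frac{\Lambda(\sigma^*)}q\le F'_{\sigma^*}(\hat y)+\frac{r+1}q\le\mathrm{val}'(\sigma^*)+O(N/q).$$
Together with (3), this gives $\mathrm{val}(\sigma)\le\mathrm{val}(\sigma^*)+O(n/q)$. ∎

*Proof of Lemma B.1.* Set $q=\lceil\alpha/k\rceil+1$. Then $n/q\le k\beta$ and $kq\le3\alpha$, so $q^{O(k)}=2^{O(\alpha)}$.

For each frame from Lemma B.2, find an order by Lemma B.6 and a placement by Lemma B.3(b). Return the placement of smallest overhead. The total time is $2^{O(\alpha)}\mathrm{poly}(n)$.

Consider a good frame. By Lemmas B.3 and B.6, with probability at least $2/3$ its placement has makespan at most $T^*+O(k\beta)\le n/P+O(k\beta)$. It has $O(k)$ cut nodes, so its overhead is $O(k\beta)$. ∎

Randomness is only used in Lemma B.6. Trying all valid orders instead takes deterministic time $2^{O(\alpha\log(\alpha+1))}\mathrm{poly}(n)$ overall. Choosing $\alpha=\Theta(\log n/\log\log n)$ gives the deterministic bound stated in Section 4.3.
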